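\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mscr}[1]{\mathscr{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Pois}{Pois}
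\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\pv}{pv}

\title{Differentially Private Confidence Sets for Multinomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical statistics, optimal tests invert to optimal confidence sets. For one-sided inference on a binomial proportion, this is still true under Differential Privacy (DP). We show that it fails for multinomial data, and we determine the size of the failure. For $n$ observations on $k$ categories, we find the minimax false coverage radius of $(\ep,\de)$-DP confidence sets, up to constant factors, for all $n$, $k$, $\ep\leq 1$ and $\de\leq c/n$. At fixed privacy and accuracy, any one null distribution can be tested privately with order $\sqrt k$ observations, but a private confidence set requires order $k^{2/3}$. As $\ep$ decreases, the ratio of the two sample sizes grows to $\sqrt k$.

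The lower bound covers every DP summary, including synthetic data, from which a null hypothesis chosen after the release is to be tested. The matching confidence sets satisfy pure DP and have finite sample coverage. For sparse tables the optimal sample size contains a factor $\log^{-1/3}(e/\ep)$, which is attained by publishing a noisy histogram together with one further number.
\end{abstract}

\noindent{\bf Keywords}: Multinomial, Confidence Set, Test Inversion, False Coverage, Goodness-of-Fit, Minimax, Statistical Disclosure Control

\tableofcontents

\section{Introduction}

Under Differential Privacy (DP) \citep{Dwork2006}, each question put to the sensitive data uses up part of a privacy budget. It is therefore attractive to publish one private summary, and let analysts put their questions to the summary. For hypothesis testing, this means that the null hypothesis is chosen after the release. A summary from which every simple null can be tested amounts to a private confidence set, namely the set of nulls which are not rejected.

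Without privacy it does not matter whether the null is chosen before or after the release, because of the duality between tests and confidence sets. Under DP the duality is in doubt, since tests which are private one at a time need not be private jointly. \citet{Awan2019} showed that it does hold for one-sided hypotheses about a binomial proportion. All of their uniformly most powerful DP tests are functions of one noisy count, and so they invert to uniformly most accurate DP confidence bounds. They pointed to multinomial models as a next case, and asked what should play the role of sufficiency under DP.

In this paper we ask whether multinomial data also admit one private summary which is as good, for every null, as the best private test of that null. We show that they do not, even up to constant factors, and we find the best rate that a single summary can achieve.

{\bfseries\large Related work} Private tests for categorical data go back to \citet{Vu2009}; see also \citet{Gaboardi2016}. \citet{Awan2023} extend the binomial theory to $f$-DP. \citet{Karwa2018} give nearly optimal DP confidence intervals for a normal mean, and \citet{Canonne2019} and \citet{Chen2026} give near-optimal DP tests for simple hypotheses. \citet{Brenner2014} prove that no histogram mechanism is exactly optimal for all users, which leaves open the existence of a rate-optimal summary for testing.

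For a null on $k$ categories which is known to the curator, the optimal sample size grows as $\sqrt k$, both without privacy \citep{Paninski2008,Valiant2017} and with it \citep{Acharya2018,Aliakbarpour2018}. \citet{Kim2026} finds sharp private rates for smooth two-sample testing, where the curator again answers one question that is known in advance. At the other extreme, a ball around a private estimate is a confidence set, but it needs order $k$ observations \citep{Diakonikolas2015}. To our knowledge, the correct rate for confidence sets was not known.

The closest work to our upper bound is that of \citet{Amin2020}, who test uniformity from a noisy histogram of randomly merged categories; the merging step is also studied by \citet{Acharya2020}. Our Algorithm \ref{alg:dense} adapts their method to arbitrary nulls. \citet{Amin2020} also prove a $k^{2/3}$ lower bound, but it concerns pan-private streaming algorithms, and it does not apply to a curator who holds the whole database. The same exponent appears in non-private two-sample testing \citep{Chan2014}, where frequent categories mask changes in rare ones. We borrow this masking idea, although in our problem the analyst knows the second distribution exactly.

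Our lower bound draws on three further ideas. \citet{McGregor2010} show that a private output has limited dependence on independent inputs, and use this to study two-party privacy. Auxiliary variables which reduce a problem to one about independence are used in communication complexity by \citet{BarYossef2004} and \citet{Hadar2019}. Matching the moments of Poisson mixtures is a standard device in functional estimation \citep{Wu2016}.

{\bfseries\large Our contributions} Our main result is Theorem \ref{thm:main}, which gives the minimax accuracy of DP confidence sets for multinomial data. In Corollary \ref{cor:n} we restate it as a sample size, which exceeds that of private testing by a power of $k$. In Corollary \ref{cor:invert} we show that no constant increase in the privacy budget closes the gap.

In Section \ref{s:upper} we construct confidence sets which attain the rate. For sparse tables we use a new summary, built from Laguerre polynomials, which improves on the rate obtained by merging categories. In Section \ref{s:lower} we prove the matching lower bounds. The main tool is Theorem \ref{thm:decouple}, which limits how well an analyst with side information can use a private summary to check the dependence between that information and the data. Section \ref{s:discussion} discusses open problems. Every proof which is only sketched in the text is given in full in Section \ref{s:proofs}.

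\section{Confidence sets}
\subsection{Background and notation}

Let $[k]=\{1,\ldots,k\}$ and $\NN=\{0,1,\ldots\}$, and let $\Theta_k$ be the set of distributions on $[k]$. The database is $\ul X\in[k]^n$, with entries drawn independently from an unknown $p\in\Theta_k$. We write $P_p$ for probability over both the data and the mechanism. We write $\TV$ for total variation distance, and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance. The Poisson pmf is $f_j(x)=e^{-x}x^j/j!$, and $\Lap(s)$ is the centered Laplace distribution with variance $2s^2$.

\begin{defn}[Differential Privacy: \citet{Dwork2006,Dwork2014}]
Probability measures $P$ and $Q$ are \emph{$(\ep,\de)$-close} if $P(B)\leq e^\ep Q(B)+\de$ and $Q(B)\leq e^\ep P(B)+\de$ for all events $B$. A randomized summary $Z$ of the database is \emph{$(\ep,\de)$-DP} if its laws under any two databases which differ in one entry are $(\ep,\de)$-close.
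\end{defn}

Throughout, we fix $\al,\beta>0$ with $\ga=1-\al-\beta>0$. The letters $c$ and $C$ denote positive constants which depend at most on $\al$ and $\beta$, and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

\begin{defn}[Private Confidence Set and Accuracy]
An \emph{$(\ep,\de)$-DP confidence set} is a set $\mscr C(Z)\subset\Theta_k$, computed from an $(\ep,\de)$-DP summary $Z$, such that $P_q(q\in\mscr C(Z))\geq1-\al$ for all $q\in\Theta_k$. It is \emph{$\rho$-accurate} if its false coverage satisfies
\[P_p(q\in\mscr C(Z))\leq\beta\qquad\text{whenever }\TV(p,q)>\rho.\]
We denote by $\rho^*=\rho^*(n,k,\ep,\de)$ the infimum of all $\rho$ for which such a set exists.
\end{defn}

False coverage is the criterion behind uniformly most accurate confidence sets, and it is the one used by \citet{Awan2019}. A confidence set is $\rho$-accurate exactly when, for every $q$, the test which rejects if $q\notin\mscr C(Z)$ has level $\al$ and has power at least $1-\beta$ beyond distance $\rho$. The summary $Z$ may take values in any measurable space, and any randomness used by the analyst can be included in it. Taking $\mscr C=\Theta_k$ shows that $\rho^*\leq1$.

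\subsection{Optimal accuracy}

Define
\[R_1=\frac{\sqrt k}{n},\qquad R_2=\frac{k}{n^2\ep^2},\qquad R_3=\frac{k}{n\ep\sqrt{n+k}},\qquad R_4=\frac{k}{n\ep\sqrt{n\log(e/\ep)}}.\]

\begin{thm}\label{thm:main}
There is $c>0$ such that for all $n\geq1$, $k\geq2$, $0<\ep\leq1$ and $0\leq\de\leq c/n$,
\[(\rho^*)^2\asymp\min\{1,\ R_1+R_2+R_3+R_4\}.\]
The upper bound is attained with $\de=0$.
\end{thm}

The term $R_1$ is the non-private rate, and the other three are the cost of privacy. The upper bound is proved in Section \ref{s:upper} and the lower bound in Section \ref{s:lower}.

\subsection{Private tests cannot be inverted}

\citet{Acharya2018} prove that, for $\al=\beta=0.1$, the sample size needed to test a worst-case given null on $[k]$ at distance $\rho$ under $(\ep,0)$-DP is of order
\begin{equation}\label{eq:test}
\frac{\sqrt k}{\rho^2}+\frac{\sqrt k}{\rho\sqrt\ep}+\frac{k^{1/3}}{\rho^{4/3}\ep^{2/3}}+\frac1{\rho\ep}.
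\end{equation}
Solving $R_i\leq\rho^2$ for $n$ in Theorem \ref{thm:main} gives the corresponding result for confidence sets.

\begin{cor}\label{cor:n}
There is $\rho_0>0$, depending only on $\al$ and $\beta$, such that for $\rho\leq\rho_0$ and $\ep\leq1$, the smallest $n$ which admits a $\rho$-accurate $(\ep,0)$-DP confidence set is of order
\begin{equation}\label{eq:cs}
\frac{\sqrt k}{\rho^2}+\frac{\sqrt k}{\rho\ep}+\min\left\{\frac{\sqrt k}{\rho^2\ep},\ \frac{k^{2/3}}{\rho^{4/3}\ep^{2/3}}\right\}+\frac{k^{2/3}}{\rho^{4/3}\ep^{2/3}\log^{1/3}(e/\ep)}.
\end{equation}
\end{cor}

For fixed $\rho$, the orders of the sample sizes compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
& No privacy & $\ep=1$ & $\ep\leq1/k$\\
\hline
Test of a given null & $\sqrt k$ & $\sqrt k$ & $1/\ep$\\
Confidence set & $\sqrt k$ & $k^{2/3}$ & $\sqrt k/\ep$\\
\hline
\end{tabular}
\end{center}
When $\ep=k^{-a}$ for a fixed $0<a<1/2$, the last term of \eqref{eq:cs} dominates, so the logarithm is part of the answer.

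One might hope to invert private tests by spending a somewhat larger budget. The next result rules this out.

\begin{cor}\label{cor:invert}
Let $\rho\leq\rho_0$, $\ep\geq1$ and $\de\leq c/n$. A $\rho$-accurate $(\ep,\de)$-DP confidence set requires $n\geq ce^{-\ep}k^{2/3}\rho^{-4/3}$. In particular, if $\rho$ is fixed and $n=O(\sqrt k)$, then $\ep\geq\frac16\log k-O(1)$.
\end{cor}
\begin{proof}[Proof Sketch.]
Subsampling reduces $\ep$ to $1$, while multiplying $n$ by $\lceil e^\ep\rceil$. We then apply Theorem \ref{thm:main}.
\end{proof}

\section{Optimal private confidence sets}\label{s:upper}
\subsection{Exact p-values from a private summary}

As in \citet{Awan2019}, we calibrate by the exact null distribution of the private summary. Given $Z$ and a statistic $T(q,z)$, set
\begin{equation}\label{eq:pv}
\pv(q,z)=P_q\big(T(q,Z)\geq T(q,z)\big),\qquad \mscr C(z)=\{q\mid\pv(q,z)>\al\}.
\end{equation}

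\begin{lem}\label{lem:cal}
The set \eqref{eq:pv} has coverage at least $1-\al$. If some $t$ satisfies $P_q(T(q,Z)\geq t)\leq\al$ and $P_p(T(q,Z)<t)\leq\beta$, then $P_p(q\in\mscr C(Z))\leq\beta$.
\end{lem}
\begin{proof}
The first claim is the validity of the $p$-value $\pv(q,Z)$. For the second, $T(q,z)\geq t$ implies $\pv(q,z)\leq\al$.
\end{proof}

\subsection{Confidence sets when $n\leq k$}

Suppose for the moment that the counts $N_i$ are independent Poisson variables, with means $\la_i$ under the truth and $\ka_i$ under the null. For a convex function $\Psi$, the discrepancy
\[\sum_i\big[\Psi(\la_i)-\Psi(\ka_i)-\Psi'(\ka_i)(\la_i-\ka_i)\big]\]
has two unknown parts. The first is $\sum_i\Psi(\la_i)$, which the curator can estimate without knowing the null. The second is linear in $\la$, so the analyst can estimate it from a noisy histogram. We want $\Psi$ to be sharply curved near zero, so that rare categories contribute to the discrepancy, and to have a small derivative, so that the histogram noise is not amplified. The next lemma provides such a function, together with an unbiased estimator.

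\begin{lem}\label{lem:Psi}
For each integer $m\geq1$ there is $\psi:\NN\to\RR$ such that $\Psi(x)=\sum_j\psi(j)f_j(x)$ satisfies $\Psi'(0)=0$ and, for all $x\geq0$ and $j\in\NN$,
\[\frac{1/2}{x+1/m}\leq\Psi''(x)\leq\frac{3/2}{x+1/m},\qquad\Big|\psi(j+1)-\psi(j)-\sum_{l=1}^j\frac1l\Big|\leq2^m.\]
\end{lem}
\begin{proof}[Proof Sketch.]
We multiply $1/(x+1/m)$ by a factor, built from the $m$th Laguerre polynomial, which vanishes at the pole and stays between $1/2$ and $3/2$ for $x\geq0$. The Taylor coefficients of the result determine $\psi$.
\end{proof}

The price of a larger $m$ is the factor $2^m$ in the sampling error. This is hidden by the privacy noise as long as $2^m\leq2/\ep$, which explains the logarithm in $R_4$.

\begin{algorithm}[ht]
\caption{Private summary for sparse tables}\label{alg:sparse}
INPUT: $\ul X\in[k]^n$ with $n\leq k$, and $\ep\in(0,1]$
\begin{algorithmic}[1]
\STATE Set $m=\lfloor\min\{k/n,\log_2(2/\ep)\}\rfloor$ and $\Delta=2\log(1+n)+2^{m+2}$, and take $\psi$ from Lemma \ref{lem:Psi}
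\STATE Draw $n'\sim\Pois(n/2)$, and let $N_1,\ldots,N_k$ be the counts of the first $\min\{n',n\}$ records
\STATE With independent noise, set $S=\sum_i\psi(N_i)+\Lap(2\Delta/\ep)$ and $Y_i=N_i+\Lap(4/\ep)$
\end{algorithmic}
OUTPUT: $Z=(S,Y_1,\ldots,Y_k)$
\end{algorithm}

\begin{thm}\label{thm:sparse}
Let $0<\ep\leq1$ and $\ep^{-2}\leq n\leq k$. Algorithm \ref{alg:sparse} is $(\ep,0)$-DP. With $\ka_i=nq_i/2$ and
\[T(q,Z)=S-\sum_i\big[\Psi(\ka_i)+\Psi'(\ka_i)(Y_i-\ka_i)\big],\]
the set \eqref{eq:pv} is $\rho$-accurate for $\rho^2=Ck/(n\ep\sqrt{nm})$.
\end{thm}
\begin{proof}[Proof Sketch.]
In the Poisson model, the mean of $T$ is zero under the null and is at least $mn^2\TV(p,q)^2/(8k)$ in general. Its null variance is at most $Cmn/\ep^2$. We conclude by Chebyshev's inequality.
\end{proof}

\subsection{Confidence sets when $n>k$}

For dense tables we follow \citet{Amin2020}, and merge categories at random until the sampling error in each bin is comparable to the noise. The analyst weights the bins according to the null.

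\begin{algorithm}[ht]
\caption{Private summary for dense tables}\label{alg:dense}
INPUT: $\ul X\in[k]^n$, $\ep\in(0,1]$, and an integer $J\geq1$
\begin{algorithmic}[1]
\STATE Set $b=\min\{k,1+\lceil n\ep^2\rceil\}$, and draw independent uniform maps $F_1,\ldots,F_J:[k]\to[b]$
\STATE Draw $2J$ independent $\Pois(n/(4J))$ batch sizes, and fill the batches with consecutive records until they are full or the data run out
\STATE For each $j$, apply $F_j$ to batches $2j-1$ and $2j$, and form the two histograms on $[b]$
\STATE Add independent $\Lap(2/\ep)$ noise to every bin, and call the results $Y_j,Y_j'\in\RR^b$
\end{algorithmic}
OUTPUT: $Z=(F_j,Y_j,Y_j')_{j\leq J}$
\end{algorithm}

\begin{thm}\label{thm:dense}
Algorithm \ref{alg:dense} is $(\ep,0)$-DP. Let $J$ be a large enough constant. With $\ka_{jl}=\frac n{4J}q(F_j^{-1}(l))$ and
\[T(q,Z)=\max_{j\leq J}\sum_{l=1}^b\frac{(Y_{jl}-\ka_{jl})(Y'_{jl}-\ka_{jl})}{\ka_{jl}+8/\ep^2},\]
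the set \eqref{eq:pv} is $\rho$-accurate for $\rho^2=C\big(R_1+R_2+k/(n^{3/2}\ep)\big)$.
\end{thm}
\begin{proof}[Proof Sketch.]
With constant probability, merging retains a fraction $c\sqrt{b/k}$ of the distance between $p$ and $q$. A calculation of the mean and variance finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}.]
If $n>k$, then $k/(n^{3/2}\ep)\leq\sqrt2R_3$, and we use Theorem \ref{thm:dense}. If $\ep^{-2}\leq n\leq k$, then $nm\geq\frac14\min\{n+k,n\log(e/\ep)\}$, and we use Theorem \ref{thm:sparse}. In the remaining case $R_2\geq1$, and we use $\rho^*\leq1$.
\end{proof}

\section{Lower bounds}\label{s:lower}
\subsection{What a private summary cannot verify}

No argument which fixes the null can give more than \eqref{eq:test}. We therefore draw the null at random, and show it to the analyst but not to the curator. The analyst must then decide how the data depend on the null, while seeing the data only through $Z$.

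We call a randomized function $Z$ of a vector $\ul N\in\NN^k$ an \emph{$(\ep,\de)$-DP count mechanism} if adding one to a coordinate of $\ul N$ always gives $(\ep,\de)$-close laws. Let $\mscr U$ be a finite set, and let $\mu$ be a distribution on $\mscr U\times\NN$. We write $\mscr L(\mu)$ for the law of $(\ul U,Z)$ when $(U_1,N_1),\ldots,(U_k,N_k)$ are independent draws from $\mu$ and the mechanism is run on $\ul N$. Here $U_i$ is what the analyst knows about category $i$.

\begin{thm}\label{thm:decouple}
Let $\mu_0$ and $\mu_1$ have the same first marginal $\nu$ and the same second marginal. Suppose that a finitely supported distribution $\omega$ on $\NN$ and a function $g>0$ satisfy
\[\min\{\mu_0(j\mid u),\mu_1(j\mid u)\}\geq g(u)\,\omega_j\qquad\text{for all }u,j.\]
Set $d_j=\max\{|j-l|:\omega_l>0\}$ and $\eta(u)=\sum_j|\mu_1(j\mid u)-\mu_0(j\mid u)|\,(e^{\ep d_j}-1)$. Then for every $(\ep,\de)$-DP count mechanism,
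\[\TV\big(\mscr L(\mu_0),\mscr L(\mu_1)\big)\leq30\left(k\sum_u\nu(u)\left[\frac{\eta(u)^2}{g(u)}+\frac\de\ep\,\eta(u)\right]\right)^{1/2}.\]
\end{thm}
\begin{proof}[Proof Sketch.]
We reveal the counts of a suitable random subset of the categories. Given this information, the other counts have a law close to $\omega$ whatever the value of $U_i$, and privacy makes $Z$ nearly independent of $\ul U$. This holds under both $\mu_0$ and $\mu_1$. Since their marginals agree, the two product laws are the same.
\end{proof}

For $\de=0$, a coupling argument would give a bound which adds up the effects $\eta$ of the $k$ categories. Theorem \ref{thm:decouple} adds up their squares. The gain comes from the equality of the second marginals, which means that the curator has no way to see the difference.

\subsection{Least favorable priors}

In this subsection, $0<\ep\leq1$ and $\de\leq c/n$ for a small enough $c$. The first two terms come from the usual hypercube of distributions.

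\begin{prop}\label{prop:12}
We have $(\rho^*)^2\geq c\min\{1,R_1+R_2\}$.
\end{prop}

For the other two terms, we draw for each category a pair $(\ka,\la)$ of null and true Poisson means. Below, $K_0$ and $K_1$ are large constants which depend at most on $\al$ and $\beta$.

\begin{prop}\label{prop:3}
If $n,k\geq K_0$ and $n\ep^2\leq k$, then $(\rho^*)^2\geq c\min\{k/(n+k),R_3\}$.
\end{prop}
\begin{proof}[Proof Sketch.]
Let $(\ka,\la)$ be one step of a stationary random walk on a grid. Stationarity makes the marginals agree. The distance between null and truth is governed by the step size, while $\eta$ is governed by the drift and the squared step size, which are much smaller.
\end{proof}

\begin{prop}\label{prop:4}
If $n,k\geq K_0$ and $k\geq K_1n\log(e/\ep)$, then $(\rho^*)^2\geq c\min\{1,R_4\}$.
\end{prop}
\begin{proof}[Proof Sketch.]
We move the means of the rare categories up or down at random. The curator could see this in the number of repeated observations. We hide it by switching a few frequent categories on or off, so that about $\log(e/\ep)$ moments of $\ka$ and $\la$ agree. The analyst knows which categories should be frequent, but by Theorem \ref{thm:decouple} cannot detect the switches from $Z$.
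\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}.]
It suffices to show that $(\rho^*)^2\geq c\min\{1,R_i\}$ for each $i$. Proposition \ref{prop:12} covers $i=1,2$. It also covers $i=3,4$ when $n<K_0$, since then $R_1\geq1/K_0$, and when $k<K_0$, since $R_3,R_4\leq k^{1/4}\sqrt{R_1R_2}$.

Now let $n,k\geq K_0$. If $n\ep^2>k$, then $R_3\leq R_1$. If $R_3>k/(n+k)$, then $n\ep<\sqrt{n+k}$, and so $R_3\leq R_2$. Otherwise Proposition \ref{prop:3} gives the claim for $i=3$. Finally, either Proposition \ref{prop:4} applies, or $k<K_1n\log(e/\ep)$ and $R_4\leq CR_3$.
\end{proof}

\section{Discussion and future directions}\label{s:discussion}

We determined the minimax accuracy of DP confidence sets for multinomial data, and found that they need polynomially more observations than DP tests. This bears on the question of \citet{Awan2019} about sufficiency. The table of counts is sufficient, but no private version of it, nor any other private summary, preserves even the rate of the best private test for all nulls at once. In practice, a sample size calculation for a private goodness-of-fit test can be far too optimistic if the hypothesis will be chosen after the release.

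Our results concern rates. The coverage of the proposed sets holds at every sample size, but we have not optimized the constants in their accuracy, or studied them numerically. For $\ep>1$, Corollary \ref{cor:invert} shows that the testing rate requires $\ep$ of order at least $\log k$, and we do not know the sharp dependence on $\ep$ in that range.

Theorem \ref{thm:decouple} does not require Poisson counts, and it may be useful for confidence sets in log-linear models or for smooth densities. It would also be of interest to characterize the models in which, as in the binomial model, private tests can be inverted without loss.

\section{Detailed proofs and technical lemmas}\label{s:proofs}
\subsection{Proofs of the upper bounds}

We use three standard inequalities \citep{Boucheron2013}.
\begin{itemize}
\item Poisson Poincar\'e: $\var\phi(N)\leq\la\,\EE(\phi(N+1)-\phi(N))^2$ for $N\sim\Pois(\la)$.
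\item Efron--Stein: a function of independent variables which changes by at most $c_i$ in coordinate $i$ has variance at most $\frac12\sum_ic_i^2$.
\item Khintchine: $\EE|\sum_is_ix_i|\geq\|x\|_2/\sqrt2$ for independent uniform signs $s_i$.
\end{itemize}

Both algorithms read a $\Pois(n/2)$ number of records, truncated at $n$. By Chebyshev's inequality, truncation occurs with probability at most $2/n$. Without truncation, all counts are independent Poisson variables (given the maps $F_j$), and we call this the \emph{Poisson model}. Let $\al_0=\min\{\al,\beta\}/2$. If $n<2/\al_0$, the radii in Theorems \ref{thm:sparse} and \ref{thm:dense} exceed $1$ for large $C$, and there is nothing to prove about accuracy. Otherwise, by Lemma \ref{lem:cal}, it suffices to find a threshold for $T$ whose two error probabilities in the Poisson model are at most $\al_0$.

\begin{proof}[Proof of Lemma \ref{lem:Psi}.]
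Let $h=1/m$, and let $L_m(x)=\sum_{l=0}^m\binom ml(-x)^l/l!$ be the Laguerre polynomial. It satisfies $|L_m(x)|\leq e^{x/2}$ for $x\geq0$ \citep[(7.21.3)]{Szego1975}, and $L_m(-h)\geq1+mh=2$. Hence
\[G(x)=\frac1{x+h}\left(1-e^{-x-h}\frac{L_m(x)}{L_m(-h)}\right)\]
lies between $\frac12(x+h)^{-1}$ and $\frac32(x+h)^{-1}$ for $x\geq0$. The function
\[e^xG(x)=\int_0^1e^{tx-(1-t)h}\,dt-\frac{e^{-h}}{L_m(-h)}\sum_{l=1}^m\binom ml\frac{(-1)^l}{l!}\sum_{j<l}x^j(-h)^{l-1-j}\]
is entire. Write it as $\sum_jg_jx^j/j!$.

The integral contributes $\int_0^1t^je^{-(1-t)h}dt$ to $g_j$, which is within $\frac1{(j+1)(j+2)}$ of $\frac1{j+1}$. Since $h\leq1$ and $\sum_{j<l}j!\leq l!$, the absolute values of the contributions of the polynomial sum to at most $\frac12\sum_l\binom ml\leq2^{m-1}$. Therefore
\[\sum_j\Big|g_j-\frac1{j+1}\Big|\leq1+2^{m-1}\leq2^m.\]
Define $\psi(0)=0$ and $\psi(j+1)-\psi(j)=\psi_1(j)$, where $\psi_1(j)=\sum_{l<j}g_l$. This gives the stated bound on the increments. Since $f_j'=f_{j-1}-f_j$, with $f_{-1}=0$, we have $\Psi'=\sum_j\psi_1(j)f_j$ and $\Psi''=\sum_jg_jf_j=G$. Finally, $\Psi'(0)=\psi_1(0)=0$.
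\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}.]
Given $n'$, changing a record changes at most two counts, each by one. For $j\leq n$ we have $|\psi_1(j)|\leq1+\log(1+n)+2^m\leq\Delta/2$. So $S$ and $\ul Y$ are each $(\ep/2,0)$-DP Laplace mechanisms, and $Z$ is $(\ep,0)$-DP.

We now work in the Poisson model, with $\la_i=np_i/2$ and $h=1/m$. The mean of $T$ is $B=\sum_iB_i$, where
\[B_i=\Psi(\la_i)-\Psi(\ka_i)-\Psi'(\ka_i)(\la_i-\ka_i)\geq\frac{(\la_i-\ka_i)^2}{4(\la_i+\ka_i+h)}.\]
By Cauchy--Schwarz and $m\leq k/n$,
\begin{equation}\label{eq:B}
B\geq\frac{n^2\TV(p,q)^2}{4(n+k/m)}\geq\frac{mn^2\TV(p,q)^2}{8k}.
\end{equation}

Let $V=mn/\ep^2$. We claim that $\var T\leq C(V+\sqrt VB)$. Note that $4^m\leq4/\ep^2\leq4n$. So the noise in $S$ contributes $8\Delta^2/\ep^2\leq CV$. Also $0\leq\Psi'(\ka)\leq\frac32\log(1+m\ka)\leq\frac32\sqrt{m\ka}$, so the noise in $\ul Y$ contributes $32\ep^{-2}\sum_i\Psi'(\ka_i)^2\leq CV$.

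For the sampling part, the Poincar\'e inequality and $\EE\psi_1(N_i)=\Psi'(\la_i)$ give
\begin{equation}\label{eq:var}
\var\big(\psi(N_i)-\Psi'(\ka_i)N_i\big)\leq\la_i\var\psi_1(N_i)+\la_i\big(\Psi'(\la_i)-\Psi'(\ka_i)\big)^2.
\end{equation}
By the same inequality, $\sum_{l=1}^{N_i}1/l$ has variance at most $\la_i\EE(N_i+1)^{-2}\leq1$. Hence $\var\psi_1(N_i)\leq2+2\cdot4^m$, and the first terms of \eqref{eq:var} sum to at most $CV$.

For the second terms, let $x=\la_i+h$ and $t=\log(x/(\ka_i+h))$, so that $t\leq\log(1+mn)$. The bounds on $\Psi''$ give
\[|\Psi'(\la_i)-\Psi'(\ka_i)|\leq\tfrac32|t|,\qquad B_i\geq\frac x2\,(t-1+e^{-t})\geq\frac{xt^2}{2(2+t_+)}.\]
The last step is Taylor's theorem when $t\leq0$, and is equivalent to $e^{-t}\geq\frac{2-t}{2+t}$ when $t\geq0$. So the second term of \eqref{eq:var} is at most $\frac92(2+\log(1+mn))B_i\leq C\sqrt VB_i$. This proves the claim.

Use the threshold $K\sqrt V$, with $K\geq1$. If $p=q$, then $B=0$, and Chebyshev's inequality bounds the rejection probability by $C/K^2$. If $B\geq2K\sqrt V$, it bounds the acceptance probability by $4\var(T)/B^2\leq C/K$. Both are at most $\al_0$ for a large constant $K$. By \eqref{eq:B}, we have $B\geq2K\sqrt V$ as soon as $\TV(p,q)^2\geq16Kk/(n\ep\sqrt{nm})$.
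\end{proof}

The next lemma is a form of the domain compression results of \citet{Acharya2020} and \citet{Amin2020}. We include a proof for completeness.

\begin{lem}\label{lem:hash}
Let $x\in\RR^k$ and $2\leq b\leq k$, and let $F:[k]\to[b]$ be a uniform random map. Then $W=\sum_l|\sum_{i:F(i)=l}x_i|$ is at least $\frac1{10}\sqrt{b/k}\,\|x\|_1$ with probability at least $1/68$.
\end{lem}
\begin{proof}
Assume $x\neq0$. The difference of two independent $\mathrm{Bern}(1/b)$ variables is a uniform sign times an independent $\mathrm{Bern}(\theta)$ variable, where $1/b\leq\theta\leq2/b$. So symmetrization and Khintchine's inequality give $\EE W\geq\frac b{\sqrt8}\EE A$, where $A=(\sum_iI_ix_i^2)^{1/2}$ and the $I_i$ are independent $\mathrm{Bern}(\theta)$.

From $A\geq\sum_iI_ix_i^2/\|x\|_2$ we get $\EE W\geq\|x\|_2/\sqrt8$. From $A\geq\sum_iI_i|x_i|/(\sum_lI_l)^{1/2}$, with $0/0=0$, and Jensen's inequality, we get
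\[\EE W\geq\frac{b\theta\|x\|_1}{\sqrt{8(1+k\theta)}}\geq\sqrt{\frac b{24k}}\,\|x\|_1.\]
By Efron--Stein, $\var W\leq2\|x\|_2^2\leq16(\EE W)^2$. The Paley--Zygmund inequality then gives $P(W\geq\EE W/2)\geq(\EE W)^2/(4\EE W^2)\geq1/68$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}.]
Given the batch sizes and the maps, a record affects at most one histogram, and changes it by at most $2$ in $\ell_1$. So $Z$ is $(\ep,0)$-DP.

Work in the Poisson model, condition on the maps, and let $T_j$ be the $j$th sum in the definition of $T$. Put $v_l=\ka_{jl}+8/\ep^2\geq1$, $x_l=\EE Y_{jl}-\ka_{jl}$ and $z_l=|x_l|/\sqrt{v_l}$. Then $\EE T_j=\chi_j$, where $\chi_j=\sum_lz_l^2$. Also $\var Y_{jl}=v_l+x_l\leq v_l(1+z_l)$. Since $Y_j$ and $Y_j'$ are independent copies with independent coordinates,
\[\var T_j\leq\sum_l\big[(1+z_l)^2+2(1+z_l)z_l^2\big]\leq2b+4\chi_j+2\chi_j^{3/2}.\]
Choose $J$ with $(67/68)^J\leq\al_0/2$, and use the threshold $K\sqrt b$. If $p=q$, the rejection probability is at most $2J/K^2$. If some $\chi_j\geq2K\sqrt b$, the acceptance probability is at most $4\var(T_j)/\chi_j^2\leq C/\sqrt K$. Take $K$ so large that both are at most $\al_0/2$.

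By Lemma \ref{lem:hash} and Cauchy--Schwarz, with probability at least $1-\al_0/2$ over the maps, some $j$ has
\[\chi_j\geq\frac{(\sum_l|x_l|)^2}{\sum_lv_l}\geq c\,\frac{bn^2\TV(p,q)^2}{k(n+b/\ep^2)}.\]
This is at least $2K\sqrt b$ when $\TV(p,q)^2\geq C\big(\frac k{n\sqrt b}+\frac{k\sqrt b}{n^2\ep^2}\big)$. The result follows from $\min\{k,n\ep^2\}\leq b\leq2+n\ep^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decouple}}

We need two lemmas. The first is a variant of the Hellinger chain inequality of \citet{Jayram2009}, which we prove directly.

\begin{lem}\label{lem:indep}
Let $U_1,\ldots,U_r$ be independent with finite ranges, and let $Z$ have law $Q_{\ul u}$ given $\ul U=\ul u$. Let $\ul U^{(i)}$ be $\ul U$ with coordinate $i$ resampled independently. Then
\[\TV\big(\Law(\ul U,Z),\Law(\ul U)\otimes\Law(Z)\big)\leq5\Big(\sum_i\EE H^2(Q_{\ul U},Q_{\ul U^{(i)}})\Big)^{1/2}.\]
\end{lem}
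\begin{proof}
Let $\nu_i$ be the pmf of $U_i$, and $\nu_i'$ its conditional pmf given $(Z,U_{<i})$. Put $h_i=H^2(\nu_i,\nu_i')$, $S=\sum_i\EE h_i$, and $Y_i=\sqrt{\nu_i(U_i)/\nu_i'(U_i)}-1$. The distance in the statement equals $\EE(1-\prod_i(1+Y_i)^2)_+$.

Given $(Z,U_{<i})$, the variable $Y_i$ has mean $-h_i$ and second moment at most $2h_i$. So the $Y_i+h_i$ are martingale differences, and $\EE|\sum_iY_i|\leq\sqrt{2S}+S$. Next,
\[\Big(1-\prod_i(1+Y_i)^2\Big)_+\leq2\Big|\sum_iY_i\Big|+4\sum_iY_i^2.\]
This is trivial if $\sum_iY_i^2>1/4$. Otherwise it follows from $1-x\leq-\log x$ and from $\log(1+y)\geq y-y^2$ for $y\geq-1/2$. The distance is therefore at most $\min\{1,2\sqrt{2S}+10S\}\leq5\sqrt S$.

Finally, $\EE h_i$ is the squared Hellinger distance between $\Law(U_i,U_{<i},Z)$ and $\Law(U_i)\otimes\Law(U_{<i},Z)$. By data processing, it can only increase if we replace $U_{<i}$ by all coordinates other than $i$. It then equals $\EE H^2(Q_{\ul U},\EE[Q_{\ul U^{(i)}}\mid\ul U])$, and convexity of $H^2$ completes the proof.
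\end{proof}

\begin{lem}\label{lem:contract}
Let $(Q_j)$ be probability measures indexed by an interval of integers, with consecutive ones $(\ep,\de)$-close. Let $\omega$ be a finitely supported distribution on this interval, and define $d_j$ as in Theorem \ref{thm:decouple}. Given $a_j\geq0$ with $\sum_ja_j\leq1$, put
\[\bar Q=\sum_l\omega_lQ_l,\qquad Q=\Big(1-\sum_ja_j\Big)\bar Q+\sum_ja_jQ_j,\qquad\eta=\sum_ja_j(e^{\ep d_j}-1).\]
Then $H^2(Q,\bar Q)\leq2\eta^2+2\de\eta/\ep$.
\end{lem}
\begin{proof}
Identify the measures with their densities with respect to a common dominating measure. Let $\omega_l>0$ and $E=e^{\ep d_j}$. Iterating the closeness condition shows that $Q_j$ and $Q_l$ are $(\ep d_j,\de(E-1)/\ep)$-close. In the inequality
\[|Q_j-Q_l|\leq(E-1)Q_l+(Q_j-EQ_l)_++(Q_l/E-Q_j)_+,\]
each of the last two terms therefore has integral at most $\de(E-1)/\ep$. Summing with weights $a_j\omega_l$ gives $|Q-\bar Q|\leq\eta\bar Q+\phi$, where $\phi\geq0$ and $\int\phi\leq2\de\eta/\ep$.

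Where $\phi\leq\eta\bar Q$, we have $|Q-\bar Q|\leq2\eta\bar Q$, and so $(\sqrt Q-\sqrt{\bar Q})^2\leq4\eta^2\bar Q$. Elsewhere $(\sqrt Q-\sqrt{\bar Q})^2\leq|Q-\bar Q|\leq2\phi$. Integrating gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decouple}.]
For $\iota\in\{0,1\}$, write $\mu_\iota=\mu_c+\tilde\mu_\iota$, where
\begin{align*}
\mu_c(u,j)&=\nu(u)\big[\min\{\mu_0(j\mid u),\mu_1(j\mid u)\}-g(u)\omega_j\big]\geq0,\\
\tilde\mu_\iota(u,j)&=\nu(u)\big[g(u)\omega_j+(\mu_\iota(j\mid u)-\mu_{1-\iota}(j\mid u))_+\big].
\end{align*}
The measures $\tilde\mu_0$ and $\tilde\mu_1$ share both marginals, because $\mu_0$ and $\mu_1$ do. Write their first marginal as $\nu(u)\tau(u)$, and note that $\tau(u)\geq g(u)$.

Generate each $(U_i,N_i)$ from this mixture, and let $A$ be the set of $i$ for which the component $\tilde\mu_\iota$ is used. Let $W$ consist of $A$ and of the pairs $(U_i,N_i)$ for $i\notin A$. The law of $W$ does not depend on $\iota$. Given $W$, the pairs indexed by $A$ are independent, with law proportional to $\tilde\mu_\iota$. So neither $\Law(U_A\mid W)$ nor $\Law(\ul N\mid W)$ depends on $\iota$. The same is then true of
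\[\Pi_W=\Law(U_A\mid W)\otimes\Law(Z\mid W).\]

Fix $\iota$ and $W$. We apply Lemma \ref{lem:indep} to $(U_A,Z)$, and call the sum appearing there $S(W)$. Fix also $i\in A$ and $U_{A\setminus\{i\}}$. Let $Q_j$ be the law of $Z$ when $N_i$ is set to $j$ and the other counts follow their conditional law. Consecutive $Q_j$ are $(\ep,\de)$-close. Given $U_i=u$, the law of $Z$ is the measure $Q$ of Lemma \ref{lem:contract}, with $a_j=(\mu_\iota(j\mid u)-\mu_{1-\iota}(j\mid u))_+/\tau(u)$. Its squared Hellinger distance from $\bar Q$ is thus at most
\[\zeta(u)=\frac{2\eta(u)^2}{\tau(u)^2}+\frac{2\de\,\eta(u)}{\ep\,\tau(u)}.\]
Since $\bar Q$ does not depend on $u$, changing $U_i$ from $u$ to $u'$ moves the law of $Z$ by at most $2\zeta(u)+2\zeta(u')$ in $H^2$. As $P(i\in A,U_i=u)=\nu(u)\tau(u)$, we obtain
\[\EE S(W)\leq4k\sum_u\nu(u)\tau(u)\zeta(u)\leq8k\sum_u\nu(u)\left[\frac{\eta(u)^2}{g(u)}+\frac\de\ep\eta(u)\right].\]
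For both values of $\iota$, the law of $(U_A,Z)$ given $W$ is within $5\sqrt{S(W)}$ of $\Pi_W$. The vector $\ul U$ is a function of $(W,U_A)$. The theorem follows from the triangle inequality, Jensen's inequality, and $10\sqrt8\leq30$.
\end{proof}

\subsection{Proofs of the lower bounds}

We first record a standard amplification fact. Suppose that measures $(Q_x)_{x\in[k]}$ are pairwise $(\ep,\de)$-close, and that $\TV(p,p')\leq t$. Then
\begin{equation}\label{eq:amp}
\textstyle\sum_xp_xQ_x\ \text{ and }\ \sum_xp'_xQ_x\ \text{ are }\big(\log(1+t(e^\ep-1)),\,t\de\big)\text{-close}.
\end{equation}
Indeed, the two probabilities of an event $B$ differ by at most $t(\max_xQ_x(B)-\min_xQ_x(B))$, which is at most $t((e^\ep-1)\min_xQ_x(B)+\de)$. We also use $e^x-1\leq2x$ for $0\leq x\leq1$.

\begin{proof}[Proof of Proposition \ref{prop:12}.]
Let $r=\lfloor k/2\rfloor$ and $0<\rho\leq1$. For $\ul u\in\{\pm1\}^r$, let $p_{\ul u}$ give masses $(1\pm u_i\rho)/(2r)$ to categories $2i-1$ and $2i$. Let $\ul U$ and $\ul U'$ be independent and uniform on $\{\pm1\}^r$.

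For $R_1$ we repeat the argument of \citet{Paninski2008}. The uniform distribution $q$ on $[2r]$ is at distance $\rho/2$ from every $p_{\ul u}$, and
\[1+\chi^2\big(\EE p_{\ul U}^{\otimes n}\,\big\|\,q^{\otimes n}\big)=\EE\big(1+\rho^2\langle\ul U,\ul U'\rangle/r\big)^n\leq e^{n^2\rho^4/(2r)}.\]
If $\rho^2=c\min\{1,R_1\}$ with $c$ small, these two laws of the data are at distance less than $\ga$. The event $q\in\mscr C(Z)$ then cannot have probability at least $1-\al$ under one and at most $\beta$ under the other. Hence $\rho^*\geq\rho/2$.

For $R_2$, take $\rho=c\min\{1,\sqrt r/(n\ep)\}$ with $c\leq1/2$, and put $t=\rho/r$. Then $2nt\ep\leq1$. Flipping one sign moves $p_{\ul u}$ by $t$ in total variation. Make this change in the distribution of one record at a time. By \eqref{eq:amp}, we get a chain of $n+1$ laws of $Z$ in which consecutive ones are $(2t\ep,t\de)$-close. Apply Lemma \ref{lem:contract} with $\omega_0=1$ and $a_n=1$, so that $\eta\leq4nt\ep$. The two ends of the chain satisfy $H^2\leq32(nt\ep)^2+4nt\de$.

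By Lemma \ref{lem:indep}, the law of $(\ul U,Z)$ is within
\[5\big(32n^2\ep^2\rho^2/r+4n\de\big)^{1/2}\]
of the product of its marginals. This is less than $\ga/2$ if $c$ and $n\de$ are small. Under the product law, the events $p_{\ul U}\in\mscr C(Z)$ and $p_{-\ul U}\in\mscr C(Z)$ have the same probability. Under the true law, the first has probability at least $1-\al$, and so the second has probability greater than $\beta$. Since $\TV(p_{\ul u},p_{-\ul u})=\rho$, we conclude that $\rho^*\geq\rho$.
\end{proof}

From now on let $a=16n/k$. A \emph{prior} is a finitely supported law of a pair $(\ka,\la)\in[0,\infty)^2$. It defines
\[\mu_0(u,j)=P(\ka=u)f_j(u),\qquad\mu_1(u,j)=\EE\big[1\{\ka=u\}f_j(\la)\big].\]

\begin{lem}\label{lem:reduce}
Let $s>0$. Suppose that a prior has $\EE\la\leq2a$, and gives probability at least $1/4$ to each of the events $\{\ka\geq a,\la=\ka+s\}$ and $\{\ka\geq a,\la=\ka-s\}$. Suppose that $\TV(\mscr L(\mu_0),\mscr L(\mu_1))\leq\ga/4$ for every $(\ep,\de)$-DP count mechanism. If $n,k\geq K_0$, then $\rho^*\geq\ga s/(256a)$.
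\end{lem}
\begin{proof}
Suppose that an $(\ep,\de)$-DP confidence set is $\rho$-accurate for some $\rho<\ga s/(256a)$. We turn its summary into a count mechanism. Given $\ul N$, form a list with $N_i$ copies of each $i$. If it is shorter than $n$, pad it to length $n$ with copies of $1$. Draw $n$ entries in random order without replacement, and compute $Z$ from them.

Adding one to a count changes this database in at most one entry, under a suitable coupling. If $\sum_iN_i<n$, the two padded lists differ in at most one entry. Otherwise, draw from the longer list, and replace the new entry, if it is drawn, by a uniformly chosen undrawn entry. So this is an $(\ep,\de)$-DP count mechanism. Suppose that the $N_i$ are independent Poisson variables whose means are proportional to $p$ and sum to at least $2n$. Then $\sum_iN_i<n$ with probability at most $2/n$, so the law of $Z$ is within $2/n$ of its law under $P_p$.

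Draw $k$ independent pairs $(\ka_i,\la_i)$, and let $q$ and $p$ be the normalizations of $\ul\ka$ and $\ul\la$ (defined arbitrarily for a zero vector). By Hoeffding's inequality, except with probability $2e^{-k/32}$, each of the two events in the statement occurs at least $k/8$ times. In that case $\sum_i\ka_i$ and $\sum_i\la_i$ are at least $ka/8=2n$. Moreover $\sum_i|\la_i-t\ka_i|\geq ks/8$ for every $t>0$: use the first event if $t\leq1$, and the second if $t>1$. By Markov's inequality, $\sum_i\la_i\leq16ka/\ga$ except with probability $\ga/8$. When all this holds, $\TV(p,q)\geq\ga s/(256a)>\rho$.

The event $q\in\mscr C(Z)$ is determined by $(\ul\ka,Z)$. Under $\mscr L(\mu_0)$ its probability is at least $1-\al-2/n-2e^{-k/32}$. Under $\mscr L(\mu_1)$ it is at most $\beta+2/n+2e^{-k/32}+\ga/8$. For large $K_0$ the difference exceeds $\ga/4$, which is a contradiction.
\end{proof}

In the next two proofs, $C$ denotes an absolute constant, and $t\in(0,1]$ is a small constant which is chosen last.

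\begin{proof}[Proof of Proposition \ref{prop:3}.]
Let $v=\sqrt{1+a}$ and $w=a/v\leq\min\{a,\sqrt a\}$. The assumption $n\ep^2\leq k$ gives $\ep v\leq5$. Set $r=\lceil(k\ep^2w^2/t^2)^{1/4}\rceil$ and $s=w/r$.

\emph{Step 1: the prior.} Let $u_l=a+ls$ for $0\leq l\leq r$. Let $(b_l)_{0\leq l\leq r+1}$ be the probability vector proportional to $\min\{l,r+1-l\}^2$. For $1\leq l\leq r$, give probability $b_l/2$ to each of $(u_{l-1},u_l)$ and $(u_l,u_{l-1})$. This prior meets the conditions of Lemma \ref{lem:reduce} on $(\ka,\la)$. Since $\ka$ and $\la$ have the same law, $\mu_0$ and $\mu_1$ share both marginals.

The normalizing constant of $(b_l)$ is at least $r^3/12$. So the drift $D(u)=\EE[\la-\ka\mid\ka=u]$ satisfies
\begin{equation}\label{eq:drift}
\EE D(\ka)^2=\frac{s^2}2\sum_{l=0}^r\frac{(b_{l+1}-b_l)^2}{b_{l+1}+b_l}\leq s^2\sum_{l=0}^r\big(\sqrt{b_{l+1}}-\sqrt{b_l}\big)^2\leq\frac{24s^2}{r^2}.
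\end{equation}

\emph{Step 2: the choice of $\omega$.} Let $\omega$ be $\Pois(a)$ conditioned on $\{j:|j-a|\leq2v\}$, a set of probability at least $3/4$. For $j$ in this set and $0\leq y\leq w$,
\[\log\frac{f_j(a+y)}{f_j(a)}\geq\frac{jy}{a+y}-y\geq-\frac{w(2v+w)}a\geq-3.\]
So Theorem \ref{thm:decouple} applies with $g=\frac34e^{-3}$.

\emph{Step 3: the bound on $\eta$.} We claim that for $x\in[a,a+w]$,
\begin{equation}\label{eq:deriv}
\sum_j|f_j'(x)|(e^{\ep d_j}-1)\leq C\ep,\qquad\sum_j|f_j''(x)|(e^{\ep d_j}-1)\leq C\ep/v.
\end{equation}
We have $d_j\leq|j-x|+3v$, and $\ep v\leq5$ gives $e^{\ep d_j}-1\leq\ep v\,e^{6d_j/v}$. Let $N\sim\Pois(x)$. Since $x\leq2v^2$ and $v\geq1$, its moment generating function gives $\EE e^{12|N-x|/v}\leq C$. Hence $\EE(e^{\ep d_{N+l}}-1)^2\leq C\ep^2v^2$ for $l=0,1,2$.

If $a\geq1$, then \eqref{eq:deriv} follows by Cauchy--Schwarz from $\sum_j(f_j')^2/f_j=1/x$ and $\sum_j(f_j'')^2/f_j=2/x^2$, since $x\geq v^2/2$. If $a<1$, then $v\leq\sqrt2$, and it follows from $f_j'=f_{j-1}-f_j$ and $f_j''=f_{j-2}-2f_{j-1}+f_j$.

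Expand $f_j(\la)$ about $\ka$ by Taylor's theorem, with the integral form of the remainder. By \eqref{eq:deriv}, we get $\eta(u)\leq C\ep(|D(u)|+s^2/v)$. Together with \eqref{eq:drift} and $w\leq v$, this gives $\EE\eta(\ka)^2\leq C\ep^2w^2/r^4$. Therefore
\[k\,\EE\eta(\ka)^2\leq Ct^2,\qquad k\,\EE\eta(\ka)\leq C\ep ka\leq C\ep n.\]

\emph{Step 4: conclusion.} Theorem \ref{thm:decouple} gives $\TV(\mscr L(\mu_0),\mscr L(\mu_1))\leq C\sqrt{t^2+n\de}$. This is at most $\ga/4$ when $t$ and $n\de$ are small. By Lemma \ref{lem:reduce},
\[(\rho^*)^2\geq\frac c{v^2r^2}\geq c\min\left\{\frac1{v^2},\frac1{\sqrt k\,\ep av}\right\}\geq c\min\left\{\frac k{n+k},R_3\right\}.\qedhere\]
\end{proof}

The last prior is built from an interpolation formula whose weights decay quickly.

\begin{lem}\label{lem:interp}
Let $L\geq1$ be an integer, $h=e^{-10}/L$, and $\mscr Y=\{2,3\}\cup\{1,4,9,\ldots,L^2\}$. Suppose that $0<s\leq a\leq h/8$, and write $\Lambda f=\frac12f(a+s)+\frac12f(a-s)-f(a)$. There are real numbers $(\sigma_y)_{y\in\mscr Y}$ such that, for all $y\in\mscr Y$ and $j\in\NN$,
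\begin{align}
|\sigma_y|&\leq C(s/h)^2y^{-3}e^{-3hy},\label{eq:sigma}\\
\Big|\Lambda f_j-\sum_y\sigma_y\big(f_j(hy)-f_j(0)\big)\Big|&\leq C(s/h)^2e^{-7L}f_j(L),\label{eq:resid}
\end{align}
where $C$ is an absolute constant.
\end{lem}
\begin{proof}
For an entire function $f$, Cauchy's estimate for $f''$ on $[0,h/4]$ gives
\begin{equation}\label{eq:cauchy}
|\Lambda f|\leq16(s/h)^2\sup_{|z|\leq h/2}|f(z)|.
\end{equation}
Let $\Omega(x)=x(x-2)(x-3)\prod_{l=1}^L(1-x/l^2)$. For complex $|x|\leq1/2$ we have $|\Omega(x)|\leq C$. The Lagrange basis polynomials for the nodes $\{0\}\cup\mscr Y$ are $\ell_y(x)=\Omega(x)/((x-y)\Omega'(y))$. We define $\sigma_y$ by applying $\Lambda$ to $z\mapsto\ell_y(z/h)$.

For $y=i^2$ with $1\leq i\leq L$,
\[|\Omega'(y)|=|(y-2)(y-3)|\,\frac{(L-i)!\,(L+i)!}{2(L!)^2}\geq\frac{y^2}{16}\,e^{y/(2L)},\]
because $(L!)^2/((L-i)!(L+i)!)=\prod_{l=1}^i(1-\frac i{L+l})\leq e^{-i^2/(2L)}$. For $y\in\{2,3\}$, we have $|\Omega'(y)|\geq\prod_{l\geq2}(1-3/l^2)>0$. Hence $|\ell_y(x)|\leq Cy^{-3}e^{-y/(2L)}$ for all $y\in\mscr Y$ and $|x|\leq1/2$. Since $1/(2L)\geq3h$, \eqref{eq:cauchy} gives \eqref{eq:sigma}.

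The polynomial $I_j(z)=f_j(0)+\sum_y(f_j(hy)-f_j(0))\ell_y(z/h)$ interpolates $f_j$ at $0$ and at the points $hy$. All these nodes lie inside the circle $|\zeta|=L$. For $|z|\leq h/2$, Hermite's remainder formula reads
\[f_j(z)-I_j(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=L}\frac{\Omega(z/h)\,f_j(\zeta)}{\Omega(\zeta/h)\,(\zeta-z)}\,d\zeta.\]
On the circle, $|\zeta/h|=e^{10}L^2$, so $|\Omega(\zeta/h)|\geq(e^{10}-1)^L\geq e^{9L}$. Also $|f_j(\zeta)|\leq e^{2L}f_j(L)$ and $|\zeta-z|\geq L/2$. Thus $|f_j(z)-I_j(z)|\leq Ce^{-7L}f_j(L)$. The left side of \eqref{eq:resid} equals $|\Lambda(f_j-I_j)|$, so \eqref{eq:cauchy} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:4}.]
Let $L=\lceil\log(e/\ep)\rceil$ and $h=e^{-10}/L$. Define $s\in(0,a]$ and $D$ by
\[D=ks^2=\min\big\{ka^2,\ t\sqrt{nh}/\ep\big\}.\]
By assumption, $n/(kh)\leq2e^{10}/K_1$. Taking $K_1$ large, we can therefore make each of $n/(kh)$, $a/h$ and $D/(nh)\leq256n/(kh)$ smaller than any given absolute constant. In particular, Lemma \ref{lem:interp} applies.

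\emph{Step 1: the prior.} Put $w_y=n/(khy^2)$ for $y\in\mscr Y$, and $w_*=n/(kL)$. By \eqref{eq:sigma},
\begin{equation}\label{eq:ratio}
\frac{|\sigma_y|}{w_y}\leq C\frac D{nh}\,y^{-1}e^{-3hy}\leq1.
\end{equation}
Writing $\sigma_y^\pm$ for the positive and negative parts of $\sigma_y$, we assign the following probabilities.
\begin{center}
\begin{tabular}{l|cccccc}
$(\ka,\la)$&$(a,a+s)$&$(a,a-s)$&$(hy,hy)$&$(hy,0)$&$(0,hy)$&$(L,L)$\\
\hline
probability&$1/4$&$1/4$&$w_y-\sigma_y^+/2$&$\sigma_y^+/2$&$\sigma_y^-/2$&$w_*$
\end{tabular}
\end{center}
These sum to at most $3/4$ for large $K_1$, and we put the remaining mass on $(0,0)$. The values $0$, $a$, $hy$ and $L$ are distinct. Since $\sum_y1/y\leq3$, we have $\EE\la\leq a/2+6n/k\leq2a$. So the prior meets the conditions of Lemma \ref{lem:reduce} on $(\ka,\la)$.

\emph{Step 2: matching the marginals.} The second marginals of $\mu_1$ and $\mu_0$ differ by
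\[\xi_j=\EE f_j(\la)-\EE f_j(\ka)=\frac12\Big[\Lambda f_j-\sum_y\sigma_y\big(f_j(hy)-f_j(0)\big)\Big],\]
and $\sum_j\xi_j=0$. By \eqref{eq:resid}, we have $|\xi_j|\leq\vartheta w_*f_j(L)$, where
\[\vartheta=C\frac{DL}{nh^2}e^{-7L}\leq\frac{CtL^{5/2}e^{-7L}}{\ep\sqrt n}\leq\frac{Cte^{-5L}}{\sqrt n}.\]
The last step uses $1/\ep\leq e^L$. Take $t$ so small that $\vartheta\leq1/2$.

Let $\mu_1'$ agree with $\mu_1$, except that $\mu_1'(L,j)=w_*f_j(L)-\xi_j$. This is a distribution which shares both marginals with $\mu_0$. Moreover $k\,\chi^2(\mu_1'\|\mu_1)\leq kw_*\vartheta^2\leq Ct^2$. Kullback--Leibler divergence is additive over products and is at most $\chi^2$, so Pinsker's inequality gives
\begin{equation}\label{eq:repair}
\TV\big(\mscr L(\mu_1'),\mscr L(\mu_1)\big)\leq Ct.
\end{equation}

\emph{Step 3: the bound on $\eta$.} We apply Theorem \ref{thm:decouple} to $\mu_0$ and $\mu_1'$, with $\omega$ the point mass at $0$, so that $d_j=j$. We may take $g(u)=e^{-u}/2$. Indeed, $\mu_0(0\mid u)=e^{-u}$ for all $u$, and $\mu_1'(0\mid u)\geq e^{-u}$ for $u=a$ and $u=hy$. For $u=L$ we use $\vartheta\leq1/2$. For $u=0$ we use that $(0,0)$ has probability at least $1/4$, while $\nu(0)\leq1/2$.

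Let $\Phi(x)=\sum_jf_j(x)(e^{\ep j}-1)=e^{x(e^\ep-1)}-1\leq2\ep xe^{2x}$. Using $f_j''=f_{j-2}-2f_{j-1}+f_j$ in the first line, \eqref{eq:sigma} in the second, and \eqref{eq:ratio} in the third, we get
\begin{align*}
\eta(a)&\leq\frac{s^2}2\sup_{0\leq x\leq1}\sum_j|f_j''(x)|(e^{\ep j}-1)\leq C\ep s^2,\\
\eta(0)&\leq2\sum_y|\sigma_y|\Phi(hy)\leq C\ep s^2/h,\\
\eta(hy)&\leq\frac{|\sigma_y|}{w_y}\Phi(hy)\leq C\ep\frac Dne^{-hy},\\
\eta(L)&\leq\vartheta\Phi(L)\leq\frac{C\ep tLe^{-3L}}{\sqrt n}.
\end{align*}
Now use $k\sum_yw_y\leq3n/h$, $kw_*=n/L$, $kh\geq n$ and $D\leq nh$. This gives
\begin{align*}
k\sum_u\nu(u)\frac{\eta(u)^2}{g(u)}&\leq C\left(\frac{\ep^2D^2}{kh^2}+\frac{\ep^2D^2}{nh}+t^2\right)\leq Ct^2,\\
k\sum_u\nu(u)\eta(u)&\leq C\ep\left(\frac Dh+\sqrt n\right)\leq C\ep n.
\end{align*}

\emph{Step 4: conclusion.} By Theorem \ref{thm:decouple} and \eqref{eq:repair}, we have $\TV(\mscr L(\mu_0),\mscr L(\mu_1))\leq C\sqrt{t^2+n\de}$. This is at most $\ga/4$ when $t$ and $n\de$ are small. By Lemma \ref{lem:reduce},
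\[(\rho^*)^2\geq c\,\frac D{ka^2}\geq c\min\left\{1,\frac{k\sqrt h}{n^{3/2}\ep}\right\}\geq c\min\{1,R_4\}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:invert}.]
Let $r=\lceil e^\ep\rceil$. Given $rn$ records, split them into $n$ groups of size $r$, choose one record uniformly from each group, and compute the confidence set from the chosen records. Coverage and accuracy are unchanged. Changing one record moves the law of one choice by at most $1/r$ in total variation. By \eqref{eq:amp}, the new procedure is $(1,\de/r)$-DP, and $\de/r\leq c/(rn)$. Theorem \ref{thm:main} now gives $\rho^2\geq c\min\{1,k/(rn)^{3/2}\}$. If $\rho_0$ is small enough, this forces $rn\geq ck^{2/3}\rho^{-4/3}$, and the result follows since $r\leq2e^\ep$.
\end{proof}

\end{document}
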